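# Never Quite on the Frontier: The Price of Finite Local Work in Federated Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

On quadratic clients, finitely many local gradient steps attain the smallest worst-case fixed-point bias compatible with a prescribed condition number $\chi$. On general smooth strongly convex clients, exact proximal solves attain the same frontier. We ask whether finite local work suffices on this larger class. It does in dimension one. In every higher dimension, no deterministic rule that evaluates finitely many values and gradients attains an interior point of the frontier. We then determine the cost of coming within a factor $1+\varepsilon$. For rules with fixed coefficients, $\Theta((\kappa/\chi)\log(1/\varepsilon))$ gradients per round are necessary and sufficient, where $\kappa=L/\mu$ and $2\le\chi\le\kappa/6$. Arbitrary adaptive rules need $\Omega(\sqrt{\kappa/\chi}\log(1/\varepsilon))$ queries. Finally, the worst-case bias of FedAvg with step size $1/L$ exceeds its quadratic value by a factor of at most $\sqrt2$, and two clients in the plane show that this constant is sharp.

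## 1 Introduction

Local updates improve the conditioning of a federated iteration and move its fixed point away from the global minimizer. Wang (2026) determines the exact exchange rate between these effects for quadratic clients with curvature in $[\mu,L]$. Let $\kappa=L/\mu$. Among shared spectral filters with uniform condition number at most $\chi\in[1,\kappa]$, the smallest worst-case bias per unit heterogeneity is

$$
\mathfrak b(\chi)=\frac{L-\mu\chi}{2\mu L\sqrt\chi}. \tag{1}
$$

Two families of updates attain this frontier, each under an idealization. Local gradient descent, as in FedAvg (McMahan et al., 2017), uses finitely many gradients, but its guarantee assumes quadratic objectives. The proximal update of FedProx (Li et al., 2020) covers smooth strongly convex objectives, but it requires an exact solve. We ask whether both idealizations can be removed at once. Can finitely many gradients of a nonquadratic objective put a client on the frontier, and if not, what does it cost to come close?

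The accuracy of an inner solver does not settle the second question. Conditioning constrains how a message varies with the server model, and two uniformly close maps can have very different Lipschitz constants.

Our main result is that the frontier is a limit which finite rules approach but, outside dimension one, never reach. Let $K(\varepsilon)$ be the least number of gradients with which a fixed-coefficient rule has condition number at most $\chi$ and bias at most $(1+\varepsilon)\mathfrak b(\chi)$ in all dimensions. For $2\le\chi\le\kappa/6$ and $\varepsilon$ below an absolute constant,

$$
K(\varepsilon)=\Theta\!\left(\frac\kappa\chi\log\frac1\varepsilon\right), \tag{2}
$$

with absolute implied constants. On quadratics, by contrast, $O(\kappa/\chi)$ gradients already give $\varepsilon=0$.

**Contributions.** Three results describe finite local work beyond quadratics. First, we show that a rule near the frontier must nearly minimize a certain class of local objectives, and deduce that finite rules attain the frontier only in dimension one (Section 3). Second, we construct a rule with exponentially small excess bias, prove (2), and give a lower bound for all adaptive rules (Section 4). Third, we identify the sharp factor $\sqrt2$ that FedAvg loses on nonquadratic clients (Section 5).

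### 1.1 Related work

The closest results concern quadratic surrogates. Charles and Konečný (2021) introduce the trade-off between conditioning and accuracy. Wang (2026) proves (1) for spectral filters (Theorem 5), its attainment by finite local steps on quadratics (Corollary 6), and its attainment by exact proximal maps on twice differentiable objectives (Theorem 7). Our rigidity lemma starts from the two-client equality example in that paper. Beyond quadratics, FedAvg need not follow the gradient of any surrogate (Charles and Rush, 2022), so we express conditioning through contraction.

Existing nonquadratic bounds for FedAvg do not identify the sharp constant in its fixed-point bias. For $K$ steps of size $\eta\le1/L$ with $\eta\mu K\le1$, Mangold et al. (2025) bound the bias per unit heterogeneity by $\eta(K-1)\kappa$. At $\eta=1/L$ this is $(K-1)/\mu$, whereas Theorem 10 gives at most $\sqrt{(K-1)/(2\mu L)}$. Glasgow et al. (2022) and Patel et al. (2026) prove convergence lower bounds for Local SGD up to constant factors.

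Contractivity of fixed-coefficient methods is a classical subject in numerical analysis. Dahlquist and Jeltsch (1979) characterize it algebraically for Runge–Kutta methods on cocoercive fields. Sanz-Serna and Zygalakis (2020) realize a violation of that criterion, for one scheme, with a convex potential. Lemma 7 proves the necessity of such a criterion for strongly convex gradients. It changes the objective near each query, a device that Attia and Koren (2021) also use to show that Nesterov's method is unstable.

Our other tools come from oracle complexity. We use the interpolation theorem of Taylor et al. (2017) and resisting oracles (Nemirovski and Yudin, 1983). The hard function in Theorem 6 is modeled on that of Drori and Taylor (2022), with an added segment of maximal curvature. The energy argument in Theorem 5 draws on estimate sequences (Nesterov, 2004) and lossless lattice filters (Gray and Markel, 1975).

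## 2 Smooth objectives, local rules, and performance criteria

We first record the interpolation conditions for the objective class. We then extend bias and conditioning from spectral filters to arbitrary local rules.

### 2.1 Objective class and interpolation

The class $\mathcal F$ consists of the $\mu$-strongly convex functions on $\mathbb R^d$ with $L$-Lipschitz gradient, where $0<\mu<L$. A population has finitely many objectives $f_i\in\mathcal F$ and positive weights $p_i$ that sum to one. Let $x_*$ minimize $\sum_ip_if_i$, and set $g_i=\nabla f_i(x_*)$ and $\zeta_*^2=\sum_ip_i\|g_i\|^2$. Write

$$
\ell=L-\mu,\qquad h=\frac{L+\mu}2,\qquad \Sigma(y,u)=\langle u-\mu y,\;Ly-u\rangle .
$$

Pairwise inequalities determine which oracle answers are consistent with $\mathcal F$. The *jet* of $f$ at $y$ is $(y,\nabla f(y),f(y))$. The *slack* of two triples $(y,u,\phi)$ and $(y',u',\phi')$ is

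$$
\frac{\Sigma(y'-y,\,u'-u)}{2\ell}-\Bigl|\phi'-\phi-\tfrac12\langle u+u',\,y'-y\rangle\Bigr| . \tag{3}
$$

A finite set of triples consists of jets of one $f\in\mathcal F$ if and only if every pair has nonnegative slack. This is Theorem 4 of Taylor et al. (2017), with its two inequalities per pair combined. In particular, $\Sigma(y'-y,\nabla f(y')-\nabla f(y))\ge0$. For fixed points $y,y'$, the slack is concave in the remaining data and strictly concave in $u'-u$.

**Lemma 1 (Strict extension).** *Let $Q\in\mathcal F$, let $S$ be a finite set of triples, and let $J\subseteq S$ consist of jets of $Q$. Suppose every pair in $S$ not contained in $J$ has positive slack. Suppose also that the jet of $Q$ at $y$ has positive slack with the jet of $Q$ at each point of $S$. Then some triple at $y$ has positive slack with every member of $S$.*

*Proof.* Replace the data $(u,\phi)$ at each point of $S$ by $\bigl((u,\phi)-t(\nabla Q,Q)\bigr)/(1-t)$. This fixes $J$ and, for small $t>0$, keeps the other slacks positive. Let $f\in\mathcal F$ interpolate the new data. Then $(1-t)f+tQ$ interpolates $S$. By concavity, its jet at $y$ has the required property. $\square$

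### 2.2 Local rules, conditioning, and bias

A local rule assigns a message $M(f,x)\in\mathbb R^d$ to each objective $f\in\mathcal F$ and server model $x$. The server forms $D(x)=\sum_ip_iM(f_i,x)$.

Three restrictions describe the work behind a message. A rule is *finite* if a deterministic algorithm computes it from $x$ and adaptively chosen jets of $f$, and stops on every input. It is a *$K$-query rule* if it never uses more than $K$ jets. It has *fixed coefficients* if there are scalars $c_{kj}$, independent of $f$ and $x$, such that

$$
y_k=x-\sum_{j<k}c_{kj}u_j,\qquad u_k=\nabla f(y_k)\quad(0\le k<K),\qquad M=\sum_{j<K}c_{Kj}u_j . \tag{4}
$$

This form includes arbitrary step-size schedules, momentum, proximal penalties, and iterate averaging. On quadratics it gives a polynomial spectral filter.

Throughout, fix $1<\chi<\kappa$ and set

$$
\gamma=\frac{\chi-1}{\chi+1},\qquad \rho=\frac{\kappa-\chi}{\kappa+\chi},\qquad \tau=1-\rho\Bigl(1-\frac1\kappa\Bigr).
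$$

All three lie in $(0,1)$, and $\chi/\kappa\le\tau\le3\chi/\kappa$.

**Definition 2 (Conditioning and bias).** *A rule has condition number at most $\chi$ if, for some $c>0$, the map $x\mapsto x-cM(f,x)$ is $\gamma$-Lipschitz for every $f\in\mathcal F$. Then $D$ has a unique zero $x_M$. The bias $\mathcal B(M)$ is the least $B\in[0,\infty]$ such that $\|x_M-x_*\|\le B\zeta_*$ for every population in $\mathbb R^d$.*

These criteria reduce to those of Wang (2026) for spectral filters on quadratics and for proximal maps. In lower bounds we rescale $M$ so that $c=2/(\chi+1)$. Then $M(f,\cdot)$ is $\chi$-Lipschitz, and its increments satisfy

$$
\langle\Delta M-\Delta x,\;\chi\Delta x-\Delta M\rangle\ge0. \tag{5}
$$

## 3 Reducing excess bias to local minimization

A rule may send any message, so it is not evident that approaching the frontier requires solving a particular problem. We show that it requires locating the minimizer of certain objectives. This reduction drives the lower bounds of Sections 3 and 4.

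### 3.1 Rules near the frontier are rigid

The relevant objectives have maximal curvature on a short segment that ends at their minimizer. For $a\ne0$, call $f\in\mathcal F$ *$a$-stiff* if

$$
\nabla f(a)=0,\qquad \nabla f(\rho a)=-L(1-\rho)a .
$$

The quadratic $\frac L2\|y-a\|^2$ is one example.

**Lemma 3 (Rigidity).** *Let $M$ be any local rule with condition number at most $\chi$ and finite bias $\mathcal B(M)=(1+\varepsilon)\mathfrak b(\chi)$. Then $\varepsilon\ge0$, and every $a$-stiff $f$ satisfies*

$$
\bigl\|a+M(f,0)/\chi\bigr\|^2\le4\gamma\rho\,\varepsilon\,\|a\|^2 . \tag{6}
$$

*Proof.* A one-client population has $\zeta_*=0$, so $M$ vanishes at the minimizer of each objective.

Give $f$ weight $1/(1+\chi)$ and give $\tilde f(y)=\frac\mu2\|y+a\|^2$ weight $\chi/(1+\chi)$. The identity $\chi\mu(1+\rho)=L(1-\rho)$ yields

$$
x_*=\rho a,\qquad \zeta_*=\sqrt\chi\,\mu(1+\rho)\|a\|,\qquad \mathfrak b(\chi)\zeta_*=\rho\|a\| .
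$$

Let $z=x_M$ and write $M(\tilde f,z)=a+n$. Since $D(z)=0$, we have $M(f,z)=-\chi(a+n)$. Apply (5) to each client, between $z$ and that client's minimizer:

$$
\langle n-z,\;(\chi-1)a+\chi z-n\rangle\ge0,\qquad
-\langle n+z,\;(\chi-1)a+\chi n+z\rangle\ge0 .
$$

Adding these inequalities cancels the terms in $\langle n,z\rangle$ and gives

$$
\|n\|^2+\|z\|^2\le-2\gamma\langle a,z\rangle .
$$

The bias bound gives $\langle a,\rho a-z\rangle\le(1+\varepsilon)\rho\|a\|^2$. Hence $\|n\|^2+\|z\|^2\le2\gamma\rho\varepsilon\|a\|^2$, and in particular $\varepsilon\ge0$. Finally, the Lipschitz bound gives $\|a+M(f,0)/\chi\|\le\|n\|+\|z\|$, which proves (6). $\square$

The first conclusion extends the lower bound (1) from spectral filters to all local rules, including nonlinear ones with unlimited computation.

### 3.2 Finite rules attain the frontier only in dimension one

A rule on the frontier must find the minimizer of every stiff objective exactly. On a line it can do so by stepping into the stiff segment. In the plane, an adversary can move the segment away from every query.

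**Theorem 4 (Dimension threshold).** *A finite rule with condition number at most $\chi$ and bias $\mathfrak b(\chi)$ exists if and only if $d=1$.*

*Proof for $d=1$.* Choose step sizes $\eta_0,\dots,\eta_{K-1}\in(0,1/L]$ with $\eta_{K-1}=1/L$ and $\prod_k(1-\eta_k\mu)=1-1/\chi$. Run gradient descent from $y_0=x$ and send $M=\chi(x-y_K)$. Step $k$ has slopes in $[0,1-\eta_k\mu]$, so $M$ has slopes in $[1,\chi]$. This proves the conditioning bound.

For the bias, translate and reflect so that $x_*=0\le x_M$. Fix a client with $g=f'(0)$. Let $y_k$ and $z_k$ be the iterates from $x_M$ on $f$ and on $\frac\mu2y^2+gy$, respectively. The slope bounds give

$$
y_{k+1}\le(1-\eta_k\mu)\max(y_k,0)-\eta_kg .
$$

We claim that $y_k\le\max(z_k,0)$. Assume this at step $k$. If $z_k\ge0$, then $y_{k+1}\le z_{k+1}$. If $z_k<0$, then necessarily $g>0$, and $y_{k+1}\le-\eta_kg<0$. This proves the claim, and the last step gives $y_K\le\max(z_K,-g/L)$.

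The two entries of this maximum are the outputs on $\frac\mu2y^2+gy$ and $\frac L2y^2+gy$. Replace each client by the quadratic with the larger output. The new population has the same $x_*$ and $\zeta_*$. Its direction at $x_M$ is nonpositive, so its fixed point is at least $x_M$. On curvatures $\mu$ and $L$, the message has slopes $1$ and $\chi$ and is therefore proportional to that of the optimal proximal filter. Theorem 5 of Wang (2026) gives $x_M\le\mathfrak b(\chi)\zeta_*$. Lemma 3 supplies the reverse bound on $\mathcal B(M)$.

*Proof for $d\ge2$.* Suppose such a rule exists. By Lemma 3, $M(f,0)=-\chi a$ for every $a$-stiff $f$.

For $a\ne0$, let $Q_a$ be the quadratic with minimum value zero at $a$, curvature $L$ along $a$, and curvature $h$ orthogonally to $a$. Let $J_a$ consist of its jets at $\rho a$ and $a$. Say that a finite set $S$ of triples *allows* $a$ if every pair in $S\cup J_a$, other than $J_a$ itself, has positive slack. The allowed vectors form an open set. For each of them, some $a$-stiff function interpolates $S$.

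We start with one triple at the origin that allows a given $a$. The function

$$
Q_a(y)-\tfrac\ell2\bigl\langle\rho a-y,\;a/\|a\|\bigr\rangle_+^2
$$

belongs to $\mathcal F$ and has the jets $J_a$, but its gradient at the origin differs from that of $Q_a$. By strict concavity of the slack, the mean of their two jets at the origin allows $a$.

Now run the algorithm at $x=0$. Answer a query at a point of $S$ with the stored triple. At a new point $y$, choose an allowed $a$ that is not parallel to $y-y'$ for any point $y'$ of $S$, including $y'=0$. This is possible because $d\ge2$. The displacement from $y$ to each point of $S\cup J_a$ then has a nonzero component orthogonal to $a$, so the corresponding jets of $Q_a$ have positive slack. Lemma 1 provides an answer at $y$ after which $a$ is still allowed.

If the algorithm stops, its message equals $-\chi a$ for every $a$ in a nonempty open set, which is impossible. If it does not stop, interpolate longer and longer transcripts. The interpolants share their jet at the origin. By the Arzelà–Ascoli theorem, a subsequence converges locally in $C^1$ to some $f\in\mathcal F$. The algorithm does not stop on $f$, a contradiction. $\square$

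## 4 The local work needed to approach the frontier

We now measure the excess bias that remains after $K$ queries. An explicit rule makes it exponentially small. Two lower bounds show that exponential decay is the best possible, and that the exponent has the correct order among fixed-coefficient rules.

### 4.1 A rule with exponentially small excess bias

The construction controls conditioning and bias with one energy. Define

$$
\alpha=\frac{L-\mu\chi}{\mu L(\chi-1)},\qquad \beta=\frac{L+\mu\chi}{\mu L(\chi+1)} .
$$

Here $1/\alpha$ is the optimal proximal penalty. Direct expansion gives

$$
\gamma^2\|y+\alpha u\|^2-\|y-\beta u\|^2=\frac{1-\gamma^2}{\mu L}\,\Sigma(y,u),\qquad
\gamma\alpha=\rho\beta,\qquad
\frac{\gamma^2\alpha^2}{1-\gamma^2}=\mathfrak b(\chi)^2 . \tag{7}
$$

The client gradually transfers weight from an anchor $P_k$ to a running average $R_k$. Set $W_k=(1+\rho^{2k-K})^{-1}$ and $w_k=W_{k+1}-W_k>0$. Starting from $P_0=R_0=x$, it performs

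$$
\begin{aligned}
y_k&=\frac{\beta P_k+\alpha R_k}{\alpha+\beta},\qquad u_k=\nabla f(y_k),\\
W_{k+1}R_{k+1}&=W_kR_k+w_k(y_k-\beta u_k),\\
(1-W_{k+1})P_{k+1}&=(1-W_k)P_k-w_k(y_k+\alpha u_k)
\end{aligned} \tag{8}
$$

for $0\le k<K$. It sends $M=x-A$, where

$$
A=\frac{R_K+\gamma^2\rho^KP_K}{1+\gamma^2\rho^K}.
$$

This rule has fixed coefficients and keeps no state between rounds.

**Theorem 5 (Exponential approach).** *In every dimension, the map $x\mapsto A$ is $\gamma_K$-Lipschitz, and*

$$
\gamma_K^2=\frac{\gamma^2+\rho^K}{1+\gamma^2\rho^K}<1,\qquad
\mathcal B(M)^2\le\mathfrak b(\chi)^2\,\frac{1+\rho^{K-2}}{1-\rho^K}. \tag{9}
$$

*Proof.* Consider two runs of (8) on the same objective, from arbitrary initial pairs. Let $\Delta$ denote their difference, and define

$$
V_k=W_k\|\Delta R_k\|^2+(1-W_k)\gamma^2\|\Delta P_k\|^2,\qquad
r_k=\Delta u_k-\frac{\Delta P_k-\Delta R_k}{\alpha+\beta}.
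$$

The definition of $y_k$ gives $\Delta y_k-\beta\Delta u_k=\Delta R_k-\beta r_k$ and $\Delta y_k+\alpha\Delta u_k=\Delta P_k+\alpha r_k$. Expanding the two affine combinations in (8) therefore yields

$$
\begin{aligned}
V_{k+1}-V_k={}&w_k\bigl(\|\Delta y_k-\beta\Delta u_k\|^2-\gamma^2\|\Delta y_k+\alpha\Delta u_k\|^2\bigr)\\
&+w_k\|r_k\|^2\Bigl(\gamma^2\alpha^2\frac{1-W_k}{1-W_{k+1}}-\beta^2\frac{W_k}{W_{k+1}}\Bigr).
\end{aligned}
$$

The first term is nonpositive by (7). The second vanishes because $\gamma\alpha=\rho\beta$ and $(1-W_k)/W_k=\rho^{2k-K}$. Thus $V_K\le V_0$. Since $W_0=1-W_K=\rho^K/(1+\rho^K)$, convexity of the squared norm gives

$$
(1+\gamma^2\rho^K)\|\Delta A\|^2\le\gamma^2\|\Delta P_0\|^2+\rho^K\|\Delta R_0\|^2 . \tag{10}
$$

Taking $\Delta P_0=\Delta R_0=\Delta x$ proves the Lipschitz bound.

For the bias, compare client $i$'s run from $x_M$ with its run from $(P_0,R_0)=(x_*+\alpha g_i,\;x_*-\beta g_i)$. The latter run is stationary. The two outputs have weighted means $x_M$ and $x_*$. Put $e=x_M-x_*$, average (10), and use Jensen's inequality and $\sum_ip_ig_i=0$:

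$$
(1+\gamma^2\rho^K)\|e\|^2\le(\gamma^2+\rho^K)\|e\|^2+(\gamma^2\alpha^2+\rho^K\beta^2)\zeta_*^2 .
$$

Equivalently, $(1-\gamma^2)(1-\rho^K)\|e\|^2\le\gamma^2\alpha^2(1+\rho^{K-2})\zeta_*^2$. The last identity in (7) completes the proof. $\square$

### 4.2 A lower bound for adaptive rules

Stiff objectives can hide their minimizer at an exponential rate. Combined with rigidity, this makes Theorem 4 quantitative.

**Theorem 6 (Adaptive rules).** *Let $d\ge2K+1$. Every $K$-query rule with condition number at most $\chi$ satisfies*

$$
\mathcal B(M)\ge\mathfrak b(\chi)\Bigl(1+\frac{(1-\sqrt\tau)^{2K}}{4\gamma\rho}\Bigr). \tag{11}
$$

*Proof.* Let $\sigma=1-\sqrt\tau$, and let $e_1,\dots,e_{K+1}$ be orthonormal vectors to be chosen below. Define a unit vector $b=\sum_jb_je_j$ by $b_j>0$ and $\sum_{i\ge j}b_i^2=\sigma^{2j-2}$. Set

$$
v_j=\sum_{i<j}b_ie_i+\tau^{-1/2}b_je_j\quad(j\le K),\qquad v_{K+1}=b,
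$$

$$
C_k=\Bigl\{\sum_{j\le k}\pi_jv_j:\ \pi_j\ge0,\ \ \frac1\kappa\le\sum_j\pi_j\le\tau\Bigr\},
$$

$$
f(y)=\frac\mu2\|y\|^2+\ell\max_{z\in C_{K+1}}\Bigl\{\langle z,b-y\rangle-\tfrac12\|z\|^2\Bigr\}.
$$

Writing $\Pi$ for projection, we have $\nabla f(y)=\mu y-\ell\,\Pi_{C_{K+1}}(b-y)$, so $f\in\mathcal F$. For $1/\kappa\le c\le\tau$, the vector $cb$ lies in $C_{K+1}$, and hence $\nabla f((1-c)b)=(\mu-Lc)b$. The two endpoint values of $c$ show that $f$ is $a$-stiff with $a=(1-1/\kappa)b$.

Each query reveals at most one new direction. Suppose $k\le K$ and $y\perp e_k,\dots,e_{K+1}$. Given $z=\sum_j\pi_jv_j$, form $z'\in C_k$ by moving all weight on $v_j$, $j>k$, to $v_k$. Let $m=\sum_{j\ge k}\pi_j\le\tau$. We have $\langle b,v_j\rangle=1+\sigma^{2j-1}$ for $j\le K$ and $\langle b,v_{K+1}\rangle=1$. Thus $\langle b,v_j-v_k\rangle\le-\sigma b_k^2$ for $j>k$.

The vector $v_j-v_k$ lies in the span of $e_k,\dots,e_{K+1}$, where $z'$ has component $m\tau^{-1/2}b_ke_k$. Therefore

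$$
\langle b-y-z',\,v_j-v_k\rangle\le-\sigma b_k^2+\frac m\tau\,\sigma b_k^2\le0 .
$$

By concavity, $z'$ is at least as good as $z$ in the maximum defining $f(y)$. The maximum is therefore attained in $C_k$, and the jet at $y$ depends only on $y$ and $e_1,\dots,e_k$.

Run the rule at $x=0$, padding it to exactly $K$ queries. Choose $e_k$ orthogonal to the first $k$ queries and to the earlier $e_j$. After the message is sent, choose $e_{K+1}$ orthogonal to all queries and earlier $e_j$, with $\langle e_{K+1},M(f,0)\rangle\ge0$. All answers are consistent with the resulting $f$, and

$$
\|a+M(f,0)/\chi\|\ge\langle a,e_{K+1}\rangle=\sigma^K\|a\| .
$$

Lemma 3 gives (11). $\square$

### 4.3 A matching lower bound for fixed coefficients

For fixed coefficients, conditioning forces an energy inequality that assigns a weight to each query. We show that queries far from the stiff segment must have small weight, and that weight can accumulate only slowly near the segment. Write $A=x-\frac2{\chi+1}M$. If two queries in (4) have the same formula, merge them. This only decreases $K$.

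**Lemma 7 (Query weights).** *Let $d\ge K+1$, and suppose (4) has condition number at most $\chi$. There are $\omega_k\ge0$ such that, for arbitrary vectors $x,u_0,\dots,u_{K-1}$ and the $y_k,A$ they determine through (4),*

$$
\|A\|^2+\sum_k\omega_k\Sigma(y_k,u_k)\le\gamma^2\|x\|^2 . \tag{12}
$$

*Proof.* We first construct a run from the origin whose triples $(\bar y_k,\bar u_k,\bar\phi_k)$ have positive pairwise slack and linearly independent gradients. Independence of the earlier gradients makes each query a new point. Lemma 1, with $J=\emptyset$ and $Q=\frac h2\|\cdot\|^2$, provides an answer with positive slack. A small perturbation preserves independence.

Now take vectors $x,u_0,\dots,u_{K-1}$ with $\Sigma(y_k,u_k)\ge0$ for all $k$. Add the triples

$$
\bigl(\bar y_k+ty_k,\ \ \bar u_k+tu_k,\ \ \bar\phi_k+t\langle\bar u_k+\tfrac t2u_k,\,y_k\rangle\bigr).
$$

The $k$th old and new triples have slack $t^2\Sigma(y_k,u_k)/(2\ell)\ge0$. All other slacks are positive for small $t>0$. One objective therefore produces both runs, from the origin and from $tx$. Conditioning gives $\|A\|^2\le\gamma^2\|x\|^2$.

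This is an implication between linear inequalities in the Gram matrix of $x,u_0,\dots,u_{K-1}$. Since $d\ge K+1$, that matrix ranges over the whole positive semidefinite cone. The constraints are strictly feasible: choose the vectors successively, linearly independent, with $u_k$ close to $hy_k\ne0$. Lagrange duality under Slater's condition gives (12). $\square$

**Theorem 8 (Fixed-coefficient rules).** *Let $d\ge K+1$ and $\theta=16\tau/(1-\tau)^2$. Every rule (4) with condition number at most $\chi$ satisfies*

$$
\mathcal B(M)\ge\mathfrak b(\chi)\Bigl(1+\frac{(1-\tau)^4}{9216}\,(1+\theta)^{-2K}\Bigr). \tag{13}
$$

*Proof.* Write $\mathcal B(M)=(1+\varepsilon)\mathfrak b(\chi)$ and $\nu=2\sqrt\varepsilon$. We may assume $\nu\le1/2$. For a unit vector $a$, run the rule from the origin on the $a$-stiff function

$$
f(y)=\tfrac L2\|y-a\|^2-\tfrac\ell2\bigl(\rho-\langle y,a\rangle\bigr)_+^2 .
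$$

The run stays on the line through $a$, which we identify with $\mathbb R$ so that $a=1$. On this line the gradient is $u=L(y-1)+\ell(\rho-y)_+$. Using $\ell\rho=L(1-\tau)$, we obtain

$$
-\Sigma(y,u)\le L^2\tau,\qquad \Sigma(y-1,u)=\ell^2(1-\rho)(\rho-y)_+ . \tag{14}
$$

Lemma 3 gives $A=(1+\gamma)m$ with $|m-1|\le\nu$.

Queries with $y_k<\rho/2$ have small total weight. Apply (12) with the same gradients and $x=-1$, which lowers $A$ and every $y_k$ by one:

$$
\sum_k\omega_k\Sigma(y_k-1,u_k)\le\gamma^2-(A-1)^2\le2\gamma(1+\gamma-A)\le4\nu .
$$

By (14) and the bound $\tau\le\frac32(1-\rho)$,

$$
L^2\tau\sum_{k:\,y_k<\rho/2}\omega_k\le\frac{12\nu}{(1-\tau)^2}. \tag{15}
$$

The remaining weights grow slowly. Define $E_k=-\sum_{j<k}\omega_j\Sigma(y_j,u_j)$. Apply (12) with $x=0$, the actual gradients for $j<k$, and the recursive choice $u_j=hy_j$ for $j\ge k$. Since $\Sigma(y,hy)=\ell^2y^2/4$, this gives

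$$
0\le\omega_k\ell^2y_k^2/4\le E_k .
$$

Hence $L^2\tau\omega_k\le\theta E_k$ whenever $y_k\ge\rho/2$.

By (14), $E_{k+1}\le E_k+L^2\tau\omega_k$, and $E_0=0$. Combining the two types of queries gives

$$
E_K\le(1+\theta)^K\frac{12\nu}{(1-\tau)^2}.
$$

On the other hand, (12) applied to the actual run gives $E_K\ge A^2\ge1/4$. Thus $\nu\ge(1-\tau)^2(1+\theta)^{-K}/48$, which is (13). $\square$

**Corollary 9 (The price of approaching the frontier).** *Let $2\le\chi\le\kappa/6$ and $0<\varepsilon\le1/3$. Then*

$$
\frac{\kappa}{384\chi}\log\frac{10^{-6}}{\varepsilon}\ \le\ K(\varepsilon)\ \le\ 2+\Bigl\lceil\frac\kappa\chi\log\frac{20}\varepsilon\Bigr\rceil .
$$

*Any adaptive rule with the same two guarantees in all dimensions needs at least $\frac17\sqrt{\kappa/\chi}\,\log\frac1{4\varepsilon}$ queries.*

*Proof.* Here $\tau\le3\chi/\kappa\le1/2$. Consequently $\theta\le192\chi/\kappa$ and $1-\sqrt\tau\ge e^{-2\sqrt\tau}$. Theorems 8 and 6 give the two lower bounds.

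For the upper bound, use (8) with parameter $\chi'=\chi/(1+\varepsilon)\ge3/2$ and the stated number of steps. Denote its constants by $\gamma',\rho',\gamma_K'$. Since $\rho'\le e^{-\chi/\kappa}$, we have $\rho'^{\,K-2}\le\varepsilon/20$. Formula (1) gives $\mathfrak b(\chi')\le(1+3\varepsilon/4)\mathfrak b(\chi)$. By (9), the bias is at most $\mathfrak b(\chi')/(1-\varepsilon/20)\le(1+\varepsilon)\mathfrak b(\chi)$.

It remains to check conditioning. The derivative of $\log(1-\gamma^2)$ with respect to $\log\chi$ is $-\gamma$, which is at most $-1/5$ on $[\chi',\chi]$. Therefore

$$
1-\gamma^2\le(1-\gamma'^2)(1+\varepsilon)^{-1/5}\le(1-\gamma'^2)(1-\varepsilon/10)\le1-\gamma_K'^{\,2},
$$

where the last inequality follows from (9). Thus $\gamma_K'\le\gamma$. $\square$

## 5 The sharp nonquadratic factor for local gradient descent

FedAvg is on the frontier for quadratics, and we now determine how much larger its bias can become. Let $M_K=x-y_K$ be the message after $K\ge2$ gradient steps of size $1/L$. On quadratics, its condition number and worst-case bias are

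$$
\chi_K=\frac1{1-(1-1/\kappa)^K}\qquad\text{and}\qquad\mathfrak b(\chi_K)
$$

(Wang, 2026, Corollary 6). The proof of Theorem 4 shows that scalar nonquadratic clients do not increase this bias. Clients in the plane do, so the reduction to scalar clients fails beyond quadratics.

**Theorem 10 (Sharp factor for FedAvg).** *For every $d$, $\kappa>1$, and $K\ge2$,*

$$
\mathcal B(M_K)\le\sqrt2\,\mathfrak b(\chi_K)\le\sqrt{\frac{K-1}{2\mu L}} . \tag{16}
$$

*For every $d\ge2$, two clients with equal weights give*

$$
\lim_{K\to\infty}\ \liminf_{\kappa\to\infty}\ \frac{\mathcal B(M_K)}{\mathfrak b(\chi_K)}=\sqrt2 .
$$

*Proof of the upper bound.* Rescale so that $L=1$, and set

$$
s=1-\mu,\qquad r=1-s^K,\qquad r'=1-s^{K-1},\qquad S=r'/\mu .
$$

Then $\mathfrak b(\chi_K)^2=s^2S^2/(4r)$. The second inequality in (16) follows from $r\ge\mu S$ and $S\le K-1$.

Translate so that $x_*=0$. Fix a client, let $g=\nabla f(0)$, and define $G(y)=y-\nabla f(y)$ and $\varphi(y)=f(y)-\frac12\|\nabla f(y)\|^2$. Add a constant to $f$ so that $\varphi(0)=0$. Nonnegativity of the slack (3) implies

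$$
\varphi(y')\ge\varphi(y)+\langle\nabla f(y),G(y')-G(y)\rangle+\frac\mu{2s}\|G(y')-G(y)\|^2 . \tag{17}
$$

Start at $y_0=x_M$ and put $z_k=y_k+g$. Then $z_{k+1}=G(y_k)-G(0)$ and $\nabla f(y_k)=z_k-z_{k+1}$. Apply (17) to $(y,y')=(y_k,0)$, $(y_{k+1},y_k)$, and $(0,y_{K-1})$. In the first case use $2\langle z_k-z_{k+1},z_{k+1}\rangle\le\|z_k\|^2-\|z_{k+1}\|^2$. The results are

$$
\begin{aligned}
\|z_{k+1}\|^2+2s\varphi(y_k)&\le s\|z_k\|^2,\\
\varphi(y_{k+1})&\le\varphi(y_k),\\
2s\langle g,z_K\rangle+\mu\|z_K\|^2&\le2s\varphi(y_{K-1}).
\end{aligned}
$$

Sum the first inequality over $1\le k<K$ with weights $s^{K-1-k}$, whose total is $S$. Insert the other two, and use $\|z_1\|\le s\|x_M\|$:

$$
(1+r')\|z_K\|^2+2sS\langle g,z_K\rangle\le s^{K+1}\|x_M\|^2 .
$$

Across clients, $z_K$ has mean $x_M$ and $g$ has mean zero. Averaging and completing the square in $z_K-x_M$ gives

$$
(1+r')(1+r'-s^{K+1})\|x_M\|^2\le s^2S^2\zeta_*^2 .
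$$

The coefficient on the left equals $2r+2rr'-(1-r'^2)\mu^2$. It is at least $2r$ because $r,r'\ge\mu$. This proves (16).

*Proof of sharpness.* We first design a scalar trajectory and then embed it in the plane. Keep $L=1$. Fix $N\ge2$, let $H_N=\sum_{i=0}^{N-1}(2i+1)^{-1}$, and take $K\ge(2N-1)H_N$. Define

$$
m_k=\frac K{(2k+1)H_N}\ge1\quad(0\le k<N),\qquad m_k=0\quad(N\le k<K),
$$

so that $\sum_km_k=K$. The function

$$
\psi(t)=-(K-1)t+\sum_{i=1}^{N-1}m_i\,(t+1-m_i)_+
$$

is convex and Lipschitz, with $\psi(0)=0$. Set $t_k=m_k-1$ and $v_k=-\sum_{j<k}m_j$. Then

$$
v_k-t_k=1-K+\sum_{i>k}m_i\in\partial\psi(t_k), \tag{18}
$$

$$
\sum_{k<K}\psi(t_k)=\sum_{k<i<N}m_i(m_k-m_i)=\frac{K^2}2\Bigl(1-\frac1{H_N}\Bigr). \tag{19}
$$

Fix $0<c<\frac K2(1-1/H_N)$, and let $\mu=c\delta^2$ with $\delta\downarrow0$. The closed convex set $C=\{(\xi,t):\xi\le-\delta\psi(t)\}$ contains the origin. The field

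$$
\nabla f(y)=\mu y+(0,1)+\Pi_C(sy)
$$

is the gradient of a function $f\in\mathcal F$. Pair $f$ with its reflection across the first axis, using equal weights. Then $x_*=0$ and $\zeta_*=1$.

Let $(\xi_k,\tilde v_k)$ be the gradient iterates on $f$ from $(1/\delta,0)$. We show by induction that $\delta\xi_k\to1$ and $\tilde v_k\to v_k$. For small $\delta$, the point $s(\xi_k,\tilde v_k)$ lies outside $C$. Its projection is a boundary point $(-\delta\psi(t),t)$ with

$$
s\tilde v_k-t\in\lambda\,\partial\psi(t),\qquad \lambda=\delta\bigl(s\xi_k+\delta\psi(t)\bigr).
$$

Since $0\in C$, we have $0\le\lambda\le\delta\|(\xi_k,\tilde v_k)\|$. Thus $\lambda$ is bounded, and so is $t$ because $\psi$ is Lipschitz. It follows that $\lambda\to1$. Since $t_k$ is the unique solution of $v_k-t\in\partial\psi(t)$, by (18), we also have $t\to t_k$. The gradient step now gives

$$
\tilde v_{k+1}=s\tilde v_k-1-t\to v_{k+1},\qquad
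\xi_{k+1}-\xi_k=\delta\bigl(\psi(t_k)-c+o(1)\bigr),
$$

which completes the induction.

By (19) and the choice of $c$, we have $\xi_K>\xi_0$ for small $\delta$. The averaged round map is a contraction that preserves the first axis. Its fixed point therefore lies beyond $1/\delta$, so $\mu\mathcal B(M_K)^2\ge c$. Meanwhile $\mu\mathfrak b(\chi_K)^2\to(K-1)^2/(4K)\le K/4$. Hence

$$
\liminf_{\kappa\to\infty}\frac{\mathcal B(M_K)^2}{\mathfrak b(\chi_K)^2}\ge2\Bigl(1-\frac1{H_N}\Bigr).
$$

As $K\to\infty$ we may let $N\to\infty$, and $H_N$ diverges. For $d>2$, add $\frac\mu2\|\cdot\|^2$ in the remaining coordinates. $\square$

## 6 Scope and limitations

The results concern deterministic rules that are shared by all clients and keep no state between rounds. They assume full participation and a contraction bound that holds for every objective. Randomized messages, control variates, and guarantees that tolerate an additive failure of contraction are not covered.

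Two quantitative questions remain open. For adaptive rules in high dimension, the dependence on $\varepsilon$ is settled, but the coefficient of $\log(1/\varepsilon)$ is only known to lie between the orders $\sqrt{\kappa/\chi}$ and $\kappa/\chi$. For FedAvg with $\eta<1/L$, applying (16) with $1/\eta$ in place of $L$ bounds the bias by $\sqrt{\eta(K-1)/(2\mu)}$, but we do not determine its sharp ratio to the quadratic worst case.

Our hard objectives have Lipschitz gradients and need not be twice differentiable. For fixed-coefficient rules this makes no difference. Mollification preserves $\mathcal F$ and changes gradients, messages, and fixed points arbitrarily little, so Theorems 8 and 10 also hold over infinitely differentiable objectives.

**Conclusion.** The quadratic bias–conditioning frontier bounds every local rule on smooth strongly convex clients. Beyond dimension one, reaching it requires exact local minimization on a class where finitely many queries cannot provide it. FedAvg loses a sharp factor $\sqrt2$ relative to its quadratic bias. A two-vector rule closes the gap to the frontier exponentially fast, at the optimal order of cost among fixed-coefficient methods.
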